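# Spurious skewness in Bayesian inference with two-piece scale and shape distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double two-piece (DTP) distributions have a separate scale and shape on each side of the mode. Bayes factors between their subfamilies have been proposed for identifying the type of asymmetry in a data set. We show that this can fail as badly as possible when the base family is misspecified. Take a Student-$t$, exponential power, Johnson-$S_U$ or sinh-arcsinh base, with the shape in any nondegenerate compact interval. We construct smooth, symmetric, unimodal densities under which the posterior of the Arnold–Groeneveld skewness concentrates arbitrarily close to its extreme values $\pm1$, and the Bayes factor against symmetry grows exponentially. This holds for every benchmark prior whose skewness and shape component is proper with full support. For the DTP Student-$t$ with unrestricted degrees of freedom and data from $(1-\eta)N(0,1)+\eta N(0,L^2)$, $0<\eta<1$, we find the limiting fit as $L\to\infty$. It is asymmetric exactly when $\eta<1-\pi/4$. We also give a log-concave example, and construct DTP families that are free of the problem.

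## 1. Introduction

We study whether the asymmetry reported by a double two-piece model can be attributed to the data. Rubio and Steel (2015) build these models by joining two halves of a symmetric unimodal base density, each with its own scale and shape. Unequal scales represent main-body skewness and unequal shapes represent tail skewness. They use Bayes factors between the resulting subfamilies to learn which type is present. In practice the base family is only an approximation, so one would like this interpretation to survive an error in its choice. The least one could ask is that symmetric unimodal data are not declared skewed.

We show that no such guarantee is possible for four standard bases. Under a symmetric unimodal density, the limiting error in the skewness can be arbitrarily close to the largest value the measure allows. Restricting the shape parameter to a short interval does not help. For the Student-$t$ base, spurious skewness already occurs under the contaminated normal distribution of Tukey (1960). There we find the exact threshold for the contamination proportion, in the limit of a large contaminating variance. We also show that a second shape parameter need not cause the problem, by constructing DTP families that never prefer an asymmetric fit to symmetric unimodal data.

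The mechanism is as follows. A symmetric fit must compromise between the body and the tail of the data on both sides. A DTP fit can move its mode towards one edge of the body. One half then covers most of the body and one tail, which leaves the other half free to specialise in the remaining tail.

DTP Student-$t$ and exponential power distributions were studied by Zhu and Galbraith (2010) and Zhu and Zinde-Walsh (2009), whose likelihood theory assumes a correct model. Under misspecification, posteriors concentrate on Kullback–Leibler minimisers (Berk, 1966). The closest results we know on the symmetry of these minimisers are positive. A symmetric unimodal working density identifies the centre of a symmetric unimodal truth (Newey and Steigerwald, 1997). For two-piece normal and Laplace models the minimiser is unique (Rossell and Rubio, 2018), so it inherits any symmetry of the data. The classical inconsistency examples for location, due to Freedman and Diaconis (1982) and Diaconis and Freedman (1986), use multimodal data. In our examples the truth and all fitted densities are unimodal, and in one of them they are all log-concave.

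Section 2 sets out the models and constructs the families that preserve symmetry. Section 3 contains the general lower bound and the threshold for the contaminated normal. Section 4 gives two examples with the exponential power base. The longer proofs are in the Appendix.

## 2. DTP Distributions under Misspecification

### 2.1 A reparameterisation

Let $f(\cdot;\delta)$, $\delta\in\Delta$, be continuous symmetric densities that are strictly decreasing on $(0,\infty)$. Put
$$A(\delta)=\frac1{2f(0;\delta)},\qquad \rho(y;\delta)=\log\frac{f(0;\delta)}{f(A(\delta)y;\delta)},\quad y\ge0 .$$
Then $e^{-\rho(\cdot;\delta)}$ is a density on $(0,\infty)$ with height one at the origin. The DTP density with mode $\mu$, scales $\sigma_1,\sigma_2$ and shapes $\delta_1,\delta_2$ is
$$s_\theta(x)=\frac1w\exp\left\{-\rho\Big(\frac{(\mu-x)_+}{w_1};\delta_1\Big)-\rho\Big(\frac{(x-\mu)_+}{w_2};\delta_2\Big)\right\},\tag{1}$$
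where the *widths* are $w_i=\sigma_iA(\delta_i)$ and $w=w_1+w_2$. We call $x<\mu$ side 1 and $x\ge\mu$ side 2. Side $i$ has mass $\varepsilon_i=w_i/w$. Writing $\varepsilon=\varepsilon_1$, we use the parameter
$$\theta=(\mu,w,\varepsilon,\delta_1,\delta_2)\in\Theta=\mathbb R\times(0,\infty)\times(0,1)\times\Delta^2 .$$

The skewness measure of Arnold and Groeneveld (1995) is $\mathrm{AG}=1-2\varepsilon\in(-1,1)$. The full model has three closed submodels: two-piece scale (TPSC, $\delta_1=\delta_2$), two-piece shape (TPSH, $\sigma_1=\sigma_2$) and symmetric (S, both restrictions).

If the data have density $p$, the loss of $\theta$ is
$$\ell(\theta)=\ell(\theta;p)=-\int p\log s_\theta .$$
For $p$ with finite entropy, this differs from the Kullback–Leibler divergence $\mathrm{KL}(p,s_\theta)$ by a constant. We write $\ell^*_M$ for its infimum over a model $M$.

### 2.2 Families that preserve symmetry

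We describe a unimodal density through its level sets, as in Critchley and Jones (2008). Let $R(\cdot;\delta)$ be the inverse of $\rho(\cdot;\delta)$. Call the base family *additive* if the set of functions $\{wR(\cdot;\delta):w>0,\ \delta\in\Delta\}$ is closed under addition. For such a family, tail skewness never improves the fit to data that have none.

**Theorem 1.** *Let the base family be additive. Let $p_0$ be any nonincreasing density on $(0,\infty)$, let $\varepsilon_0\in(0,1)$, and let*
$$p(x)=p_0\Big(\frac{\mu_0-x}{\varepsilon_0}\Big)I(x<\mu_0)+p_0\Big(\frac{x-\mu_0}{1-\varepsilon_0}\Big)I(x\ge\mu_0).\tag{2}$$
*For every $\theta$ there is a $\delta$ such that $\theta'=(\mu_0,w,\varepsilon_0,\delta,\delta)$ satisfies $\ell(\theta')\le\ell(\theta)$. If $p_0$ is strictly decreasing and $\ell(\theta)<\infty$, the inequality is strict unless $s_{\theta'}=s_\theta$.*

Any two base densities can be joined by an additive family, by taking convex combinations of their functions $R$. Joining the normal to the Laplace gives, for $\delta\in[0,1]$ and $c_\delta=2(1-\delta)/\sqrt\pi$,
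$$R(t;\delta)=c_\delta\sqrt t+\delta t,\qquad \rho(y;\delta)=\frac{4y^2}{\big(c_\delta+\sqrt{c_\delta^2+4\delta y}\big)^2}.\tag{3}$$
The resulting five-parameter DTP densities are explicit and log-concave.

**Remark 1.** A family with a single shape is additive. Hence, for any base family and any symmetric unimodal $p$, each TPSC density is matched or beaten by a symmetric density with the correct centre. In particular $\ell^*_{\rm TPSC}=\ell^*_{\rm S}$. This special case is the classical Hardy–Littlewood rearrangement inequality.

## 3. Bayesian Inference

### 3.1 Limits of posteriors and Bayes factors

From now on we impose the following regularity condition.

**(R)** Either $\Delta$ is a nondegenerate compact interval, or $f$ is Student-$t$ and $\Delta=(0,\infty]$, with $1/\delta$ as coordinate. Different shapes give different functions $\rho$. For each compact subset of $\Delta$ there are $C$ and $\beta\in(0,1]$ such that, on that subset,
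$$|\rho(y;\delta)-\rho(y';\delta')|\le C(1+y+y')^C(|y-y'|+|\delta-\delta'|)^\beta .$$

The Appendix checks (R) for the four standard bases and for (3). We call $p$ *regular* if it is bounded and positive and has moments of all orders.

The benchmark priors of Rubio and Steel (2015) multiply $d\mu\,d\sigma/\sigma$ by a proper prior on the skewness and shape parameters. Since $w$ is their $\sigma$ times a function of those parameters, these priors have the form
$$\pi(d\theta)=d\mu\,\frac{dw}{w}\,\Pi(d\varepsilon,d\delta_1,d\delta_2),\qquad \Pi\text{ a probability measure}.\tag{4}$$
Throughout, each model $M$ has an arbitrary prior of this form whose support is all of $M$. We write $m_M(\mathbf x)$ for its marginal likelihood.

The next result reduces our questions to the study of $\ell$. Part (i) is a version of Berk's theorem that allows for the improper prior and for unbounded likelihoods. Part (ii) is an instance of the random choice between equally good models described by Yang and Zhu (2018) and Huggins and Miller (2023).

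**Proposition 1.** *Assume (R), and let $\mathbf x=(x_1,\dots,x_n)$ be an independent sample from a regular $p$.*

*(i) In each model $M$, the minimisers of $\ell$ form a nonempty compact set. Almost surely, the posterior probability of every neighbourhood of this set tends to one, and $n^{-1}\log m_M(\mathbf x)\to-\ell^*_M$.*

*(ii) In the DTP model, suppose that $p$ is symmetric, that every minimiser has $\delta_1\ne\delta_2$, and that the prior has a density bounded away from zero near the minimisers. Then $\pi(\delta_1>\delta_2\mid\mathbf x)$ converges in distribution to a Bernoulli$(1/2)$ variable.*

For an additive family satisfying (R), such as (3), Theorem 1 now gives consistency. If $p$ is regular and of the form (2), with $p_0$ strictly decreasing, then the posterior of $(\mu,\mathrm{AG},\delta_1-\delta_2)$ concentrates at $(\mu_0,1-2\varepsilon_0,0)$. This does not require the base family to contain $p_0$.

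### 3.2 A lower bound for families with variable tail order

The standard bases behave in the opposite way. Define
$$b(v,\delta)=\log v+\int_0^1\rho(y/v;\delta)\,dy .$$
This is the Kullback–Leibler divergence from the uniform density on $[0,1]$ to a half density with width $v$ and shape $\delta$. It attains its minimum $b^*$, by Lemma 1 in the Appendix. Let $\Delta^*$ be the set of shapes at which it does so. We require that some shape has distinctly heavier tails than those near $\Delta^*$.

**(T)** There are $\delta'\in\Delta$, $\tau>0$, $\nu\in(0,1)$, $y_0$ and a neighbourhood $N$ of $\Delta^*$ in $\Delta$ such that
$$\rho(y^{1+\tau};\delta')\le\nu\,\rho(y;\delta)\qquad\text{for all }y\ge y_0,\ \delta\in N .$$

**Theorem 2.** *Assume (R) and (T), and let $\xi\in(0,1)$. There is a regular, infinitely differentiable density $p$, symmetric about zero and strictly decreasing on $(0,\infty)$, such that every DTP minimiser of $\ell$ satisfies*
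$$|\mathrm{AG}|>1-\xi\qquad\text{and}\qquad\delta_1\neq\delta_2 .$$
*Consequently, for all fully supported priors (4), the following hold almost surely under $p$.*

*(i) In the DTP model, $\pi(|\mathrm{AG}|>1-\xi\mid\mathbf x)\to1$.*

*(ii) The Bayes factors of DTP against S and against TPSC grow exponentially in $n$.*

The true skewness is zero and $|\mathrm{AG}|<1$ for every DTP density, so this lower bound cannot be increased. The next result shows that (T) holds however narrow the range of shapes is.

**Proposition 2.** *Condition (T) holds for the Student-$t$, exponential power, symmetric Johnson-$S_U$ and symmetric sinh-arcsinh families on every interval $\Delta=[\delta_-,\delta_+]$ with $0<\delta_-<\delta_+<\infty$. It also holds for the Student-$t$ family on $(0,\infty]$.*

The minimisers in Theorem 2 come in mirror-image pairs, so one might expect a balanced bimodal posterior to reveal the problem. Proposition 1(ii) rules this out when the prior density is bounded below near the minimisers. In large samples the posterior is then nearly certain which tail is heavier, and each answer occurs with probability tending to one half.

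### 3.3 A sharp threshold for the contaminated normal

The density in Theorem 2 is built for the purpose. We now consider the standard model for symmetric outliers,
$$p=(1-\eta)N(0,1)+\eta N(0,L^2),\qquad 0<\eta<1 .\tag{5}$$
Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Write $H(q)=-q\log q-(1-q)\log(1-q)$, and define
$$q(\mu)=(1-\eta)\Phi(\mu)+\frac\eta2,\qquad G(\mu)=(1-\eta)\,\mathbb E\log|Z-\mu|+2H(q(\mu)).$$

**Theorem 3.** *Let $f$ be Student-$t$ with $\Delta=(0,\infty]$, and let $p$ be given by (5) with $\eta$ fixed.*

*(i) The minimisers of $G$ are $\pm\mu_\eta$, where $\mu_\eta=0$ if $\eta\ge1-\pi/4$. If $\eta<1-\pi/4$, then $\mu_\eta$ is the unique positive root of*
$$\int_0^\mu e^{u^2/2}\,du=\sqrt{\frac2\pi}\,\log\frac{q(\mu)}{1-q(\mu)} .\tag{6}$$

*(ii) As $L\to\infty$, any choice of DTP minimisers of $\ell$ satisfies*
$$|\mu|\to\mu_\eta,\qquad|\mathrm{AG}|\to(1-\eta)\{2\Phi(\mu_\eta)-1\},\qquad\delta_i\log L-\frac{2\varepsilon_i}{\eta}\to0 .$$
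*Moreover, $\ell^*_{\rm S}-\ell^*_{\rm DTP}\to G(0)-G(\mu_\eta)$.*

*(iii) Let $\eta<1-\pi/4$, and let $L$ be fixed and sufficiently large. For all fully supported priors (4), the Bayes factors of DTP against each of S, TPSC and TPSH almost surely grow exponentially in $n$.*

Thus, when fewer than about 21.46% of the observations are sufficiently remote symmetric outliers, the Bayes factors report both main-body and tail skewness. The result covers the Student-$t$ prior recommended in Section 3.2 of Rubio and Steel (2015). For $\eta=0.05$, numerical solution of (6) gives $\mu_\eta\approx1.08$ and a limiting $|\mathrm{AG}|$ of about $0.69$.

## 4. Examples

Theorems 2 and 3 use very remote outliers. The two examples below show that these are not essential. Both use the exponential power base, $f(x;\delta)\propto e^{-|x|^\delta}$.

### 4.1 Moderate contamination

Let $p=0.98\,\mathrm{Unif}(-1,1)+0.02\,\mathrm{Unif}(-10,10)$, and let $\Delta\subset(0,\infty)$ be a compact interval containing $1/5$ and $3/2$.

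By Remark 1, we may centre the symmetric fit at zero. After minimising over the scale, its loss at $t=1/\delta$ is $\log2+B(t)+D(t)$, where
$$B(t)=\log\Gamma(1+t)+t-t\log(1+t),\qquad D(t)=t\log(0.98+0.02\cdot10^{1/t}).$$
With $\psi$ the digamma function,
$$B'(t)=\psi(2+t)-\log(1+t)>0,\qquad B''(t)=\psi'(2+t)-\frac1{1+t}<0,\tag{7}$$
and $B(0)=0$. The function $D$ is the logarithm of the $L^{1/t}$ norm of a variable that is at least one. It is therefore positive, decreasing and convex.

For $t\le1/2$ we have $B+D\ge D(1/2)>0.545$, and for $t\ge2$ we have $B+D\ge B(2)>0.495$. On $[1/2,2]$, replace $D$ by its tangent at $t=1$. This gives a concave lower bound whose endpoint values exceed $0.454$ and $0.436$. Hence
$$\ell^*_{\rm TPSC}=\ell^*_{\rm S}>1.129 .$$

Now take the DTP density with mode $1$ and kernels $\exp\{-(y/a_1)^{3/2}\}$ on the left and $\exp\{-(y/a_2)^{1/5}\}$ on the right. Here $y=|x-1|$, $a_1=25/16$ and $a_2=9\times10^{-5}$. Its loss is
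$$\log\{a_1\Gamma(5/3)+120a_2\}+\frac{0.98\cdot2^{3/2}+0.001\cdot11^{5/2}}{2.5\,a_1^{3/2}}+0.075<1.077 .$$

Almost surely, therefore, the Bayes factor of DTP against S eventually exceeds $e^{0.05n}$. This uses only bounds (11) and (12) of the Appendix, which do not need $p>0$ for this comparison.

### 4.2 Log-concave data and a log-concave model

Let $p_a(x)\propto\exp\{-(|x|-a)_+\}$. This density is symmetric, regular and log-concave. DTP exponential power densities with $\delta_1,\delta_2\ge1$ are also log-concave. Even here, a spurious asymmetry can remove almost half of the misfit.

**Proposition 3.** *For every $\xi>0$ there is an $a$ such that, for $\Delta=[1,\delta_+]$ with $\delta_+$ sufficiently large,*
$$\min_{\rm DTP}\mathrm{KL}(p_a,s_\theta)\le\Big(\frac12+\xi\Big)\min_{\rm TPSC}\mathrm{KL}(p_a,s_\theta),$$
*and the right-hand side is positive.*

For $\xi<1/2$, Proposition 1 again gives exponentially growing evidence for tail skewness.

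## 5. Concluding Remarks

In all our examples the Bayes factor correctly selects the model closest to the data in Kullback–Leibler divergence. What fails is the further step from an asymmetric best fit to asymmetry in the data. For the four standard bases, that step cannot be justified over all symmetric unimodal densities, whichever fully supported benchmark prior is used. Additive families do not have this defect, so they are a natural choice when the type of asymmetry is itself the question.

Condition (T) excludes bases whose tails are exponential for every shape, such as the hyperbolic and the SMN-BS of Rubio and Steel (2015). We have not settled those cases. Nor do we claim that additivity is necessary for the conclusion of Theorem 1. The threshold in Theorem 3 concerns the limit $L\to\infty$, and the set of $\eta$ that gives an asymmetric fit at a fixed $L$ remains to be determined.

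## Appendix

Throughout, $C$ and $c$ denote positive constants that may change from line to line.

### The base densities

The following relations hold as $y\to\infty$, uniformly for $\delta$ in compact subsets of $(0,\infty)$.

| Family | Definition | Growth of $\rho(y;\delta)$ |
|---|---|---|
| Student-$t$ | $f\propto(1+x^2/\delta)^{-(\delta+1)/2}$ | $\sim(\delta+1)\log y$ |
| Exponential power | $f\propto\exp(-\lvert x\rvert^\delta)$ | $\asymp y^\delta$ |
| Johnson-$S_U$ | law of $\sinh(Z/\delta)$ | $\sim\delta^2(\log y)^2/2$ |
| Sinh-arcsinh | law of $\sinh\{\operatorname{arcsinh}(Z)/\delta\}$ | $\asymp y^{2\delta}$ |

In each family the tails identify $\delta$. The first derivatives of $\rho$ are polynomially bounded, except near $y=0$ for the exponential power with $\delta<1$, where $\rho$ is Hölder continuous. For the Student-$t$ near $\delta=\infty$, write
$$\rho(y;\delta)=\frac{1+1/\delta}{2}\int_0^{A^2y^2}\frac{dz}{1+z/\delta},$$
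and note that $A$ is Lipschitz in $1/\delta$ there. This gives (R).

For family (3), $z=\sqrt\rho$ solves $\delta z^2+c_\delta z=y$, and $\max(\delta,c_\delta)\ge1/2$. Subtracting two such equations, with $z\ge z'$, gives
$$\tfrac12\min\{z-z',(z-z')^2\}\le|y-y'|+C(1+y')^2|\delta-\delta'| .$$
So (R) holds with $\beta=1/2$.

We need three further facts about the Student-$t$. On side $i$, with $y=|x-\mu|$ and $\delta_i<\infty$,
$$s_\theta(x)=\frac{\varepsilon_iK(\delta_i)\,r_i^{\delta_i}}{(r_i^2+y^2)^{(\delta_i+1)/2}},\qquad r_i=w_iK(\delta_i),\qquad K(\delta)=\frac{\delta\,\Gamma((\delta+1)/2)}{\sqrt\pi\,\Gamma(1+\delta/2)} .\tag{8}$$
Next, $K(\delta)\le\delta$, and $K(\delta)/\delta\to1$ as $\delta\to0$. Finally, $A(\delta)>1$, so $\rho(y;\delta)\ge\frac{\delta+1}2\log(1+y^2/\delta)$.

### Proofs

#### Proof of Theorem 1

Let $P$ be the distribution with density $p$, and put $I_t=[\mu-w_1R(t;\delta_1),\ \mu+w_2R(t;\delta_2)]$. By (1),
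$$\ell(\theta)=\log w+\int_0^\infty\{1-P(I_t)\}\,dt .$$
By additivity, $I_t$ has length $\tilde wR(t;\delta)$ for some $\tilde w$ and $\delta$. For every shape, $\int_0^\infty R(t;\delta)e^{-t}dt=\int_0^\infty e^{-\rho}=1$. It follows that $\tilde w=w$.

The corresponding interval $I_t'$ for $\theta'$ has the same length as $I_t$, and $\mu_0$ divides it in the ratio $\varepsilon_0:(1-\varepsilon_0)$. By (2), $p$ is at least as large inside $I'_t$ as outside it. Hence $P(I'_t)\ge P(I_t)$. If $p_0$ is strictly decreasing, equality forces $I_t'=I_t$. Equality for almost every $t$ then gives $s_{\theta'}=s_\theta$. ∎

#### Proof of Proposition 1

Let $[z]_k=\max\{-k,\min(z,k)\}$ and $\ell^k(\theta)=-\int p\,[\log s_\theta]_k$. Unimodality gives $s_\theta(x)\le1/|x-\mu|$, and therefore
$$\log s_\theta(x)\le[\log s_\theta(x)]_k+\log^+\frac{e^{-k}}{|x-\mu|},\qquad \ell\ge\ell^k-2\|p\|_\infty e^{-k}.\tag{9}$$
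By (R), on compact subsets of $\Theta$,
$$|\log s_\theta(x)|\le C(1+|x|)^C,\qquad|\log s_\theta(x)-\log s_{\theta'}(x)|\le C(1+|x|)^C|\theta-\theta'|^\beta .\tag{10}$$

**Lemma 1.** *Let $p$ be bounded with all moments finite, and let $F\subset\Theta$ be closed. Suppose that $p>0$, or that $F$ lies in the symmetric model. Then $\ell$ is continuous, its sublevel sets in $F$ are compact, and $\liminf_{k\to\infty}\inf_F\ell^k\ge\inf_F\ell$.*

*Proof.* If $\theta_k\to\theta$, then (10) and dominated convergence show that both $\ell(\theta_k)$ and $\ell^k(\theta_k)$ tend to $\ell(\theta)$. It remains to show that both tend to infinity when $\theta_k\in F$ leaves every compact set. Along a subsequence, one of the following holds.

- $|\mu|\to\infty$ or $w\to\infty$. Then $s_\theta(x)\le\min\{1/|x-\mu|,1/w\}\to0$.
- $\mu$ converges and, in the Student-$t$ case, some $\delta_i\to0$. By (8), $s_\theta(x)\le\delta_i/|x-\mu|$ on side $i$.
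- $\mu,\delta_1,\delta_2$ converge and some $w_i\to0$. At distance $y$ from the mode on side $i$, monotonicity gives $s_\theta\le(2/y)\int_{y/(2w_i)}^\infty e^{-\rho(z;\delta_i)}dz$. This tends to zero by Scheffé's lemma.

In each case $s_{\theta_k}\to0$ on an open half-line. In the symmetric model it does so almost everywhere. Since $\int p\log^+s_\theta\le2\|p\|_\infty$, Fatou's lemma completes the proof. ∎

**(i)** Write $m(F)=\int_F\prod_js_\theta(x_j)\,\pi(d\theta)$. We use the identity of Berger, Pericchi and Varshavsky (1998),
$$\int s_\theta(x)s_\theta(x')\,\pi(d\theta)=\frac1{2|x-x'|}.$$
It follows by changing variables from $(\mu,w)$ to $((x-\mu)/w,(x'-\mu)/w)$.

Almost surely, two properties hold for all large $n$. First, all observations are at least $n^{-4}$ apart, by the union bound and the Borel–Cantelli lemma. Second, the empirical and true probabilities of every interval differ by at most $n^{-1/3}$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

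Let $\sum'$ denote a sum that omits an observation nearest to $\mu$ and one other observation. Summing the identity over the possible omitted pairs gives
$$m(F)\le n^6\exp\Big\{\sup_F{\textstyle\sum'}\log s_\theta(x_j)\Big\}.$$
We bound the sum using (9). The superlevel sets of $[\log s_\theta]_k$ are intervals, so its empirical mean is within $2kn^{-1/3}$ of $-\ell^k(\theta)$. Omitting two terms changes its sum by at most $2k$. Every retained observation is at least $n^{-4}/2$ from $\mu$, so uniformly in $\mu$,
$$\frac1n{\sum}'\log^+\frac{e^{-k}}{|x_j-\mu|}\le\int_{n^{-4}/2}^{e^{-k}}\big(2\|p\|_\infty u+n^{-1/3}\big)\frac{du}u\le2\|p\|_\infty e^{-k}+o(1).$$
Let $n\to\infty$ and then $k\to\infty$. Under the conditions of Lemma 1 we obtain
$$\limsup_n n^{-1}\log m(F)\le-\inf_F\ell .\tag{11}$$

In the other direction, let $B_r$ be a small ball of radius $r$ around a point $\theta$ of the model. By (10),
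$$\log m(B_r)\ge\log\pi(B_r)+\sum_j\log s_\theta(x_j)-Cr^\beta\sum_j(1+|x_j|)^C.\tag{12}$$
The strong law, followed by $r\to0$, gives $\liminf n^{-1}\log m_M\ge-\ell(\theta)$. Now apply (11) to $M$, and to the complement in $M$ of an open neighbourhood of the minimisers. Together with Lemma 1, this proves (i).

**(ii)** Split the minimisers into the disjoint compact sets $\Theta_+$ and $\Theta_-$ according to the sign of $\delta_1-\delta_2$. Let $m_\pm=m(\{\pm(\delta_1-\delta_2)>0\})$ and
$$\mathbb G_n(\theta)=n^{-1/2}\sum_j\{\log s_\theta(x_j)+\ell(\theta)\}.$$
By (10), the functions $\log s_\theta$ have polynomial $L^2(P)$ bracketing numbers on compact sets. On such sets $\mathbb G_n$ therefore converges weakly to a centred Gaussian process $\mathbb G$ with continuous paths (van der Vaart, 1998, Theorem 19.5).

We claim that
$$n^{-1/2}(\log m_\pm+n\ell^*_{\rm DTP})=\max_{\Theta_\pm}\mathbb G_n+o_P(1).$$
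For the upper bound, (11) allows us to restrict the integral to an arbitrarily small neighbourhood of $\Theta_\pm$. There we use $\ell\ge\ell^*_{\rm DTP}$ and the asymptotic equicontinuity of $\mathbb G_n$. For the lower bound, apply (12) at a maximiser of $\mathbb G_n$ on $\Theta_\pm$, with $r=n^{-1/\beta}$ and $\pi(B_r)\ge cr^5$.

It follows that $n^{-1/2}\log(m_+/m_-)$ converges in distribution to $\max_{\Theta_+}\mathbb G-\max_{\Theta_-}\mathbb G$. Reflection of the data shows that this limit has a symmetric distribution.

It remains to exclude an atom at zero. A continuous Gaussian process on a compact metric space almost surely has a unique maximiser if all increments between distinct points have positive variance (Kim and Pollard, 1990, Lemma 2.6). This applies on $\Theta_+\cup\Theta_-$, because $p>0$ and distinct parameters give distinct densities. Finally, the set $\{\delta_1=\delta_2\}$ has vanishing posterior probability by (i). ∎

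#### Proof of Theorem 2

We use a uniform body with exponential tails. Put
$$u(x)=\tfrac12I(|x|\le1),\qquad e_L(x)=\frac{e^{-(|x|-1)/L}}{2L}I(|x|>1),\qquad p=\frac{u+\eta e_L}{1+\eta}.$$
For $0<\eta\le1\le L$, this density is regular, symmetric and unimodal. Write $\ell_u=\ell(\cdot;u)$ and $\ell_L=\ell(\cdot;e_L)$. Constants below do not depend on $L$.

*Step 1: the loss from the body.* Let $q_i$ be the mass of $u$ on side $i$, and let $\mathrm{kl}$ denote the divergence between Bernoulli distributions. For $|\mu|<1$ put $v_i=w_i/(2q_i)$. Then
$$\ell_u(\theta)=\log w+\sum_iq_i\int_0^1\rho(y/v_i;\delta_i)\,dy=\log2+\sum_iq_i\,b(v_i,\delta_i)+\mathrm{kl}(q_1,\varepsilon).\tag{13}$$
For $|\mu|\ge1$, monotonicity of $\rho$ shows that $\ell_u$ is at least the last expression, with the term having $q_i=0$ omitted. Hence $\min\ell_u=\log2+b^*$, and this value is attained at some symmetric $\theta^\circ$.

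By Lemma 1 for the symmetric model, $b$ has compact sublevel sets. Put $q_0=\xi/4$. Fix $\alpha\in(0,2q_0^2]$ so small that
$$b(v,\delta)\le b^*+\alpha/q_0\quad\Longrightarrow\quad\delta\in N\ \text{ and }\ 1/C\le v\le C .\tag{14}$$

*Step 2: the choice of $\eta$.* We select $\eta$ in the manner of the monotonicity trick of Struwe (1988). Define
$$V(\eta)=\min_\theta\{\ell_u(\theta)-\log2-b^*+\eta\,\ell_L(\theta)\}.$$
The loss $\ell_L$ is at least the entropy of $e_L$, which exceeds $\log L$. Also $\ell_L(\theta^\circ)\le L^C$ for large $L$, by (10). Thus $V$ is concave and increasing, and
$$\eta\log L\le V(\eta)\le\eta L^C .$$

Define $\eta_1<\eta_2$ by $V(\eta_1)=\alpha/2$ and $V(\eta_2)=\alpha$. For large $L$ we have $\eta_2\le1$ and $\eta_2/\eta_1\le L^C$. Since $\int_{\eta_1}^{\eta_2}V'=\alpha/2$, there is a point of differentiability $\eta\in(\eta_1,\eta_2)$ with $\eta V'(\eta)\ge c/\log L$. We fix this $\eta$.

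Let $\theta$ be any minimiser for this $\eta$. The affine function of $\eta$ that it defines touches $V$ from above, so $\ell_L(\theta)=V'(\eta)$. Therefore
$$\ell_u(\theta)\le\log2+b^*+\alpha,\qquad\eta\,\ell_L(\theta)\ge\frac c{\log L}.\tag{15}$$

*Step 3: the mode is not well inside the body.* Suppose that $q_1,q_2\ge q_0$. By (13)–(15), both shapes lie in $N$, and $v_1,v_2,w_1,w_2$ lie in a fixed compact subset of $(0,\infty)$. With $E$ a standard exponential variable,
$$\ell_L(\theta)=\log w+T_1+T_2,\qquad T_i=\tfrac12\,\mathbb E\,\rho\Big(\frac{2q_i+LE}{w_i};\delta_i\Big).$$
Since $w$ is bounded and $\ell_L\ge\log L$, (15) gives $\eta(T_1+T_2)\ge c/\log L$.

We compare $\theta$ with two other parameters, each of which stretches one half of $s_\theta$ over the whole body. Put $\omega=L^{-\tau/2}$. Let $\theta^{(i)}$ have mode $1$, left width $2v_i$, left shape $\delta_i$, right width $\omega$ and right shape $\delta'$. Then
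$$\ell_u(\theta^{(i)})=\log(2v_i+\omega)+\int_0^1\rho(y/v_i;\delta_i)\,dy .$$
Because $(2+LE)/(2v_i)=(2q_i+q_iLE)/w_i\le(2q_i+LE)/w_i$, we also have
$$\ell_L(\theta^{(i)})\le\log(2v_i+\omega)+T_i+T',\qquad T'=\tfrac12\,\mathbb E\,\rho(LE/\omega;\delta').$$

To bound $T'$, consider the event $E\ge L^{-1/3}$. On this event, for large $L$, the value $y=LE/w_i$ satisfies $y\ge y_0$ and $y^{1+\tau}\ge LE/\omega$. So (T) gives $\rho(LE/\omega;\delta')\le\nu\rho(LE/w_i;\delta_i)$ there. The integrand of $T'$ increases with $E$, so this event contributes at least the fraction $\exp(-L^{-1/3})$ of $T'$. Hence, for a fixed $\nu'\in(\nu,1)$ and large $L$,
$$T'\le\nu'\min(T_1,T_2)\le\nu'(q_2T_1+q_1T_2).$$

By concavity of the logarithm, $\sum_iq_i\log(2v_i+\omega)\le\log(w+\omega)\le\log w+C\omega$. Averaging the two losses and using (13), we find
$$\begin{aligned}\sum_iq_i(\ell_u+\eta\ell_L)(\theta^{(i)})-(\ell_u+\eta\ell_L)(\theta)&\le C\omega+\eta(T'-q_2T_1-q_1T_2)\\&\le C\omega-(1-\nu')q_0\,\eta(T_1+T_2)\\&\le CL^{-\tau/2}-c/\log L .\end{aligned}$$
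This is negative for large $L$, which contradicts the minimality of $\theta$.

Fix such an $L$. Every minimiser has $\min(q_1,q_2)<q_0$. By Step 1, (15) and Pinsker's inequality, it also has $|\varepsilon-q_1|\le\sqrt{\alpha/2}\le q_0$. Hence $|\mathrm{AG}|>1-4q_0=1-\xi$.

*Step 4: smoothing.* Let $\theta^*$ be a minimiser and let $F=\{|\mathrm{AG}|\le1-\xi\}$. By Lemma 1, $\inf_F\ell(\cdot;p)>\ell(\theta^*;p)$.

Let $p_j$ be the convolution of $p$ with $N(0,1/j)$. It is regular, smooth and symmetric. It is strictly decreasing on $(0,\infty)$, because $p$ is a mixture of centred uniform densities. Also $\|p_j\|_\infty\le\|p\|_\infty$ and $\|p_j-p\|_1\to0$. By (9),
$$\inf_F\ell(\cdot;p_j)\ge\inf_F\ell^k(\cdot;p)-k\|p_j-p\|_1-2\|p\|_\infty e^{-k}.$$
Letting $j\to\infty$ and then $k\to\infty$ gives $\liminf_j\inf_F\ell(\cdot;p_j)\ge\inf_F\ell(\cdot;p)$. On the other hand, $\ell(\theta^*;p_j)\to\ell(\theta^*;p)$ by (10). So for large $j$, no minimiser under $p_j$ lies in $F$.

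By Remark 1, a minimiser with $\delta_1=\delta_2$ would yield a symmetric minimiser, which would lie in $F$. Hence there is none, and $\ell^*_{\rm DTP}<\ell^*_{\rm TPSC}=\ell^*_{\rm S}$ under $p_j$. Proposition 1(i) gives both consequences. ∎

#### Proof of Proposition 2

On a compact interval it suffices to show that $\delta_-\notin\Delta^*$. We can then take $\delta'=\delta_-$ and choose $N$ bounded away from $\delta_-$. The tabulated growth rates give (T) for small $\tau$.

*Exponential power.* Here $\min_vb(v,\delta)=B(1/\delta)$, which is strictly decreasing in $\delta$ by (7).

*Johnson-$S_U$ and sinh-arcsinh.* We use the convex transform order of van Zwet (1964). Let $h_\pm$ be the half densities with shapes $\delta_\pm$. The increasing, strictly convex map $\Lambda(y)=\sinh\{(\delta_+/\delta_-)\operatorname{arcsinh}y\}$ transports $h_+$ to $h_-$.

Write $u_a$ for the uniform density on $[0,a]$, and let $g=\Lambda'/\Lambda(a)$ on $[0,a]$. By invariance of the divergence,
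$$\mathrm{KL}(u_{\Lambda(a)},h_-)=\int g\log g-\int g\log h_+>-\log a-\int u_a\log h_+=\mathrm{KL}(u_a,h_+).$$
The inequality uses two facts. The uniform density uniquely maximises entropy on $[0,a]$. Also, $g$ and $-\log h_+$ are both increasing, so they have nonnegative covariance under $u_a$. Choosing $\Lambda(a)$ optimally for $h_-$ shows that $\delta_-\notin\Delta^*$.

*Student-$t$.* Fix a finite $\delta$. Put $m=(\delta+1)/2$ and $h(y)\propto(1+y^2)^{-m}$ on $(0,\infty)$, and let $a$ minimise $\mathrm{KL}(u_a,h)$. Write $z=y^2/(1+y^2)$. Normalisation and stationarity in the scale give
$$\int(h-u_a)\,dy=\int z\,(h-u_a)\,dy=0 .$$
Differentiation in $m$ gives
$$\frac{\partial}{\partial m}\mathrm{KL}(u_a,h)=\int\log(1-z)\,(h-u_a)\,dy .$$

The difference $h-u_a$ is negative on an interval $(y_1,a)$ and positive outside its closure. Subtract from $\log(1-z)$ the affine function of $z$ that agrees with it at $y_1$ and $a$. This leaves the integral unchanged. By strict concavity, the remainder is positive on $(y_1,a)$ and negative outside its closure. The derivative is therefore negative, so every finite shape is beaten by a slightly larger one.

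This proves the claim on compact intervals. It also shows that $\Delta^*=\{\infty\}$ when $\Delta=(0,\infty]$. In that case take $N=[3,\infty]$ and $\delta'=1$. On $N$ we have $\rho(y;\delta)\ge\frac32\log(1+y^2/3)$, whereas $\rho(y;1)\sim2\log y$. So (T) holds. ∎

#### Proof of Theorem 3

**(i)** Let $W(\mu)=\mathbb E\log|Z-\mu|$. Differentiating $W'(\mu)=\int_0^\infty\{\phi(\mu-y)-\phi(\mu+y)\}\,dy/y$ gives $W''+\mu W'=1$. Hence
$$W'(\mu)=e^{-\mu^2/2}\int_0^\mu e^{u^2/2}du .$$
In particular, $W\ge W(0)$ and $W(\mu)\sim\log|\mu|$ as $|\mu|\to\infty$.

Put $\vartheta=1-\eta$ and $\Psi=2\Phi-1$. The function $G$ is even, and $G'(\mu)=\vartheta e^{-\mu^2/2}J(\mu)$, where $J$ is the left side of (6) minus the right side. We have $J(0)=0$ and $J(\infty)=\infty$. The derivative $J'$ has the sign of
$$g(\mu)=1-\vartheta^2\Psi(\mu)^2-\frac{4\vartheta}\pi e^{-\mu^2}.$$

Now $g'=4\vartheta\phi\,(4\mu\phi-\vartheta\Psi)$. The ratio $\Psi/(\mu\phi)=2\int_0^1e^{\mu^2(1-t^2)/2}dt$ increases from $2$ to $\infty$ on $(0,\infty)$. So $g$ first increases from $1-4\vartheta/\pi$ and then decreases to $1-\vartheta^2>0$.

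If $\vartheta\le\pi/4$, then $g$, and hence $J$, is positive on $(0,\infty)$. If $\vartheta>\pi/4$, then $g$, and hence $J$, changes sign exactly once, from negative to positive. This proves (i).

**(ii)** Put $\lambda=\log L$ and $a_L=\eta\lambda+\eta W(0)+1+\log(\eta\lambda/2)$. Let $X\sim p$ and $Y=|X-\mu|$, and let $P_i$ be the probability that $X$ lies on side $i$. Then
$$\ell(\theta)=\underbrace{(1-\eta)W(\mu)+\eta\lambda+\eta W(\mu/L)}_{\mathbb E\log Y}+\mathbb E\big[-\log\{Ys_\theta(X)\}\big].\tag{16}$$
The last integrand is nonnegative, by unimodality.

*Upper bound.* Fix $\mu$, and take $w=1$, $\varepsilon=q(\mu)$ and $\delta_i=2\varepsilon_i/(\eta\lambda)$. Then $P_i=\varepsilon_i+O(1/L)$ and $r_i\asymp1/\lambda$. By (8),
$$\ell(\theta)=-\sum_iP_i\log\{\varepsilon_iK(\delta_i)r_i^{\delta_i}\}+\sum_i(1+\delta_i)\,\mathbb E\Big[\log\sqrt{r_i^2+Y^2};\ \text{side }i\Big].$$
The first term is $2H(\varepsilon)+\log(\eta\lambda/2)+o(1)$. Each of the two expectations is $\eta\lambda/2+O(1)$. Their sum is $\mathbb E\log Y+o(1)$, because $r_i\to0$ and $p$ is bounded uniformly in $L$. Hence
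$$\ell(\theta)=a_L+G(\mu)+o(1).\tag{17}$$
For $\mu=0$ this parameter is symmetric.

*Lower bound.* Let $\theta=\theta_L$ be any parameters with $\ell(\theta)\le a_L+G(0)+1$. By (16), $(1-\eta)W(\mu)\le\log\lambda+C$, so $|\mu|\le\lambda^C$.

Next, $s_\theta\le1/w$, and the loss under $N(0,L^2)$ is at least the entropy of that distribution. Thus $\ell(\theta)\ge(1-\eta)\log w+\eta\lambda$, which gives $w\le\lambda^C$.

Suppose that $\delta_i\ge1$. Bernoulli's inequality gives $e^{-\rho(y;\delta_i)}\le2/y^2$, so $Ys_\theta(X)\le2w/Y$ on side $i$. The event that $X$ is on side $i$ with $Y\ge L$ has probability tending to $\eta\Phi(-1)$. The last term of (16) would then be at least $c\lambda$, contrary to the assumed bound on $\ell(\theta)$. So $\delta_1,\delta_2<1$ for large $L$, and therefore $r_i\le\lambda^C$.

It now follows from (8) that, on side $i$,
$$-\log\{Ys_\theta(X)\}\ge-\log(\varepsilon_i\delta_i)+\delta_i\log^+(Y/\lambda^C).$$
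Restricting to $Y\ge L/\lambda$ shows that $\mathbb E[\log^+(Y/\lambda^C);\text{side }i]\ge\lambda'$ for both sides, where $\lambda'=(1-o(1))\eta\lambda/2$. Put $d_i=\delta_i\lambda'/P_i$. The last term of (16) is then at least
$$\sum_i\{\delta_i\lambda'-P_i\log(\varepsilon_i\delta_i)\}=1+\log\lambda'+2H(P_1)+\mathrm{kl}(P_1,\varepsilon)+\sum_iP_i(d_i-1-\log d_i).$$
Since $P_1=q(\mu)+o(1)$, we obtain
$$\ell(\theta)\ge a_L+G(\mu)+\mathrm{kl}(P_1,\varepsilon)+\sum_iP_i(d_i-1-\log d_i)-o(1).\tag{18}$$

*Conclusion.* The divergence and the sum in (18) are nonnegative, $P_i\ge\eta/2-o(1)$, and $G(\mu)\to\infty$ as $|\mu|\to\infty$. Comparing (17) with (18) gives $\ell^*_{\rm DTP}=a_L+G(\mu_\eta)+o(1)$. It also shows that minimisers satisfy
$$|\mu|\to\mu_\eta,\qquad\varepsilon-q(\mu)\to0,\qquad d_i\to1,$$
which yields the stated limits. By Remark 1, the symmetric model has a minimiser with $\mu=0$. The same two bounds then give $\ell^*_{\rm S}=a_L+G(0)+o(1)$.

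**(iii)** If $\eta<1-\pi/4$, the ratio $\varepsilon_1/\varepsilon_2$ at the minimisers stays bounded away from one as $L\to\infty$. By (ii) and the relation $\sigma_i=r_i/\sqrt{\delta_i}$,
$$\delta_1/\delta_2\sim\varepsilon_1/\varepsilon_2,\qquad\sigma_1/\sigma_2\sim(\varepsilon_1/\varepsilon_2)^{3/2}.$$
So for large $L$, no minimiser lies in TPSC or TPSH. Proposition 1(i) completes the proof. ∎

#### Proof of Proposition 3

For positive integrable functions $k$ and $h$, let
$$\mathcal I(k,h)=\int\{k\log(k/h)-k+h\}.$$
The integrand is nonnegative. Also, $\mathcal I(k,h)$ is at least $\int k$ times the divergence between the normalised densities, with equality if $\int h=\int k$.

On $(0,\infty)$ put $k_a(y)=e^{-(y-a)_+}$. Let $d(a)$ be the infimum of $\mathcal I(k_a,h)$ over all functions
$$h(y)=\exp\{z-(y/\sigma)^\delta\},\qquad z\in\mathbb R,\ \sigma>0,\ \delta\ge1 .$$
By Remark 1,
$$(2a+2)\min_{\rm TPSC}\mathrm{KL}(p_a,s_\theta)\ge2d(a).\tag{19}$$

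We first show that $0<d(a)\le2$ for $a\ge2$. The choice $z=0$, $\sigma=a$, $\delta=a/2$ gives
$$d(a)\le-1+\frac a{1+a/2}+\int_0^\infty e^{-y}(1+y/a)^{a/2}dy-(a+1)+a\Gamma(1+2/a)\le2 .$$
If $d(a)=0$, some sequence of functions $h$ converges to $k_a$ almost everywhere. By monotonicity it then converges everywhere on $(0,\infty)$. The decrements of $\log h$ over $[a/2,a]$, $[a,2a]$ and $[2a,4a]$ form a geometric progression. Those of $\log k_a$ are $0$, $a$ and $2a$, which is not a limit of geometric progressions. Hence $d(a)>0$.

Fix $\xi'\in(0,1)$. Since $d$ is positive and bounded, there are arbitrarily large $a=2^j$ with $d(2a)\le(1+\xi')d(a)$. For such an $a$, choose $h$ with
$$\mathcal I_0:=\mathcal I(k_{2a},h)\le(1+\xi')d(2a)\le4 .$$
Let $s$ be the DTP density proportional to $h(a-x)$ for $x<a$ and to $e^{z-(x-a)}$ for $x\ge a$. It belongs to the model once $\delta_+$ exceeds the shape of $h$. With $\chi(z)=e^z-1-z$,
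$$(2a+2)\,\mathrm{KL}(p_a,s)\le\mathcal I_0+\chi(z).\tag{20}$$

It remains to bound $\chi(z)$. Since $2^\delta\ge2$, for each $y$ at least one of $|\log h(y)|$ and $|\log h(2y)|$ is at least $|z|/3$. Also $\chi(t)\ge\chi(-|t|)$, and $\chi(-|t|)$ increases with $|t|$. Therefore
$$a\,\chi(-|z|/3)\le\int_0^a\{\chi(\log h(y))+\chi(\log h(2y))\}\,dy\le\frac32\int_0^{2a}\chi(\log h)\le\frac32\mathcal I_0 .$$
It follows that $z\to0$ as $a\to\infty$. For large $a$ we then have $\chi(z)\le10\chi(-|z|/3)\le15\mathcal I_0/a$.

By (19) and (20), the ratio of the two minimal divergences is at most $\frac12(1+15/a)(1+\xi')^2$. Taking $\xi'$ small and $a$ large proves the result. ∎
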